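# Sharp Worst-Case Conditions for Finite and Unique Completability of Low-Tucker-Rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observed entries per fiber guarantee that a generic low-Tucker-rank tensor can be completed, when the positions of these entries are arbitrary. If one rank component is given, even half of every fiber may leave infinitely many completions. Suppose instead that at least two components are given, the order is at least three, and the dimensions are large and not too unbalanced. We show that the exact threshold for finite completability is then the smallest given component. The exact threshold for unique completability is $\lfloor n/2\rfloor+1$, where $n$ is the smallest dimension. Between the two thresholds we describe all completions. Except for Tucker rank $(2,\dots,2)$, they arise by multiplying the entries by roots of unity, and they correspond to the elements of a finite abelian group determined by the sampling pattern. The same description holds for Latin squares, which have only one entry per fiber.

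**Index Terms:** Low-rank tensor completion, finite completion, unique completion, Tucker rank, deterministic sampling, Latin squares.

## I. Introduction

A fiber of a tensor is obtained by fixing all indices but one, so the fibers are the columns of the matricizations. The number of observed entries per column is among the simplest statistics of a sampling pattern, and completability guarantees are often stated in terms of it. For matrices of rank $r$ with $n$ rows, Pimentel-Alarcón, Boston and Nowak [2] require $O(\max\{r,\log n\})$ entries per column. Ashraphijuo, Aggarwal and Wang [1] study tensors for which some components of the Tucker rank are given. They require somewhat more than $6\log n_1$ entries per column of the first matricization, with similar bounds for finite and unique completability [1, Theorem 5 and Lemma 11]. In both works the entries are placed at random.

Other guarantees also restrict the positions. Hamaguchi and Tanigawa [3] show that $(1+o(1))n\log n$ random entries determine a generic tensor of fixed CP rank. There are results for specially designed patterns [4] and for expanders [5], and there are algebraic tests for a given pattern [6].

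Conditions that involve counts alone are known for matrices. Following Jackson, Jordán and Tanigawa [7], Garamvölgyi, Jackson, Jordán and Villányi [8] prove that any $(n+r+1)/2$ entries per row determine a large generic positive semidefinite matrix of rank $r$. For matrices about $n/2$ entries are unavoidable, because the pattern may be disconnected. We know of no corresponding result for tensors of rank greater than one.

This paper asks what a bound on the number of entries per fiber guarantees when nothing is assumed about their positions. For large tensors with at least two given rank components, we solve three problems.

- **Problem (i):** Find the smallest $l$ such that every pattern with at least $l$ entries in each fiber gives finitely many completions.

  The answer is the smallest given rank component (Theorem 2). A second rank component therefore lowers the threshold from more than $n/2$ to a number independent of $n$.

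- **Problem (ii):** Describe the completions, and find the smallest $l$ that always gives exactly one.

  Except for rank $(2,\dots,2)$, the completions are rescalings of the sampled tensor by roots of unity. The threshold for uniqueness is $\lfloor n/2\rfloor+1$ (Theorem 3). In the worst case, finite and unique completability are thus far apart.

- **Problem (iii):** Decide whether one entry per fiber suffices when no fiber has more.

  For third-order tensors of any fixed rank other than $(2,2,2)$, it does (Theorem 4).

We borrow two ideas. Determining most factor vectors from a small random set of indices, and then enlarging that set, adapts the seed method of [8]. The role of signs and roots of unity is known in rank-one completion [3], [9]–[11]. The main additional difficulty is that the observed entries of a slice may lie on a few fibers, so that a small random set does not determine it. Moreover, at the exact threshold there are no spare entries with which to reach the remaining indices. We take the model from [1], but use none of its results.

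Section II gives the model and the extremal examples. Sections III, IV and V treat the three problems in order, and Section VI concludes.

## II. Background

### A. Preliminaries and Notation

Fix $d\ge3$, dimensions $n_1,\dots,n_d$, an integer $0\le j\le d-2$, and positive integers $r_{j+1},\dots,r_d$. We call the modes $j+1,\dots,d$ *given*. If $j=0$, we assume that each $r_i$ is at most the product of the others, as holds for every Tucker rank. Put
$$n=\min_i n_i,\qquad N=\sum_i n_i,\qquad r_{\min}=\min_{i>j}r_i,\qquad r_{\max}=\max_{i>j}r_i .$$

Let $\mathcal V$ be the variety of complex tensors $\mathcal U$ whose matricizations satisfy $\operatorname{rank}\mathbf U_{(i)}\le r_i$ for all $i>j$. It is irreducible, being the image of the Tucker parametrization by a core and factor matrices.

A tensor $\mathcal U\in\mathcal V$ is *generic* if every rational polynomial that vanishes at $\mathcal U$ vanishes on $\mathcal V$. Almost every choice of real core and factors gives a generic tensor. Any two generic tensors are conjugate under an automorphism of $\mathbb C$. Hence each of them has a Tucker decomposition with algebraically independent parameters.

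A sampling pattern $\Omega$ is a set of positions. A *completion* of $\mathcal U$ is an element of $\mathcal V$ that agrees with $\mathcal U$ on $\Omega$. We use two assumptions.

*Assumption $A_l$:* Every fiber, in every direction, contains at least $l$ positions of $\Omega$.

*Assumption $B$:* $n\ge 75\,r_{\max}^3N^{7/8}$.

For fixed order and ranks, Assumption $B$ holds for all sufficiently large tensors of comparable dimensions. We have not optimized it.

All fields below are finitely generated subfields of $\mathbb C$. Vectors are *generic over* a field $K$ if their coordinates, taken together, are algebraically independent over $K$. Two facts will be used repeatedly.

- **Note 1:** A polynomial over $K$ that vanishes at vectors generic over $K$ vanishes identically.
- **Note 2:** Suppose that more than $\tau$ vectors are jointly generic over $K$, and that $L/K$ has transcendence degree at most $\tau$. Then one of the vectors is generic over $L$. Otherwise, passing from $K$ to $L$ would lower their joint transcendence degree by more than $\tau$.

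**Lemma 1.** *If $\mathcal U$ is generic, then its generic completions are Zariski dense in the set of all its completions.*

*Proof.* Let $K$ be the field generated by the observed entries. The ring $\mathbb Q[\mathcal U]$ generated by all entries is the coordinate ring of $\mathcal V$. Completions therefore correspond to $K$-algebra homomorphisms $K[\mathcal U]\to\mathbb C$. Since $K[\mathcal U]$ is a domain, they form a variety that is irreducible over $K$, so its complex components have equal dimension. Every nongeneric completion is a zero of one of the countably many nonzero elements of $\mathbb Q[\mathcal U]$. Each such element cuts out a subset of smaller dimension. ∎

### B. Problem Statement and Motivating Examples

We seek the smallest $l$ for which Assumption $A_l$ forces a generic tensor to have finitely many completions, or exactly one. Two examples give lower bounds. In both, the additional completions are real when $\mathcal U$ is real.

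**Example 1.** Let $l=r_{\min}-1$, and observe $\vec x=(x_1,\dots,x_d)$ when some $x_i\le l$. Then $A_l$ holds. Choose nonzero vectors $\xi_i$ of length $n_i$ whose first $l$ coordinates vanish. For $i>j$, take $\xi_i$ in the column space of $\mathbf U_{(i)}$, which has dimension $r_i>l$. Then $\mathcal U+\lambda\,\xi_1\otimes\cdots\otimes\xi_d$ is a completion for every $\lambda$.

**Example 2.** Observe $\vec x$ when $x_1+\dots+x_d$ is even. Then $A_{\lfloor n/2\rfloor}$ holds, and $(-1)^{x_1+\dots+x_d}\,\mathcal U(\vec x)$ is a second completion.

If only $r_d$ were given, the pattern of Example 2 would have infinitely many completions. Indeed, we could multiply the even rows of $\mathbf U_{(d)}$ by $\lambda$, and the columns with $x_1+\dots+x_{d-1}$ even by $1/\lambda$. Thus no single matricization gives a worst-case guarantee with $l\le n/2$.

## III. Deterministic Conditions for Finite Completability

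Section III-A identifies the completions that arise by rescaling. Sections III-B to III-D prepare the proof that a third-order tensor has no others. Section III-E finishes that proof and passes to arbitrary order.

### A. Completions Obtained by Rescaling

**Definition 1.** A *twist* of $\Omega$ is a tensor with nonzero entries that equals $1$ on $\Omega$ and has the form
$$\mathcal S(\vec x)=s(x_1,\dots,x_j)\prod_{i>j}a_i(x_i).$$
The twists form a group $G(\Omega)$ under the entrywise product $\circ$.

For $i>j$, multiplication by a twist rescales the rows and columns of $\mathbf U_{(i)}$. Hence $\mathcal S\circ\mathcal U$ is always a completion. For $j\le1$, the twists are the rank-one tensors with nonzero entries that equal $1$ on $\Omega$.

**Lemma 2.** *Let $j\le1$, and let $A_l$ hold with $l\ge1$. Then $|G(\Omega)|\le n/l$.*

*Proof.* Fix $\vec o\in\Omega$. Each twist can be written uniquely as $a_1\otimes\cdots\otimes a_d$ with $a_i(o_i)=1$. An index $t$ of mode $i$ then defines a character $\chi_t:\mathcal S\mapsto a_i(t)$ of $G(\Omega)$. Let $H_i$ be the finite set of characters arising from mode $i$. It contains the trivial character.

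Every fiber meets $\Omega$, so $\prod_{k\ne i}H_k\subseteq H_i^{-1}$ for each $i$. In particular, $H_k=H_i^{-1}$ whenever $k\neq i$. As $d\ge3$, all $H_i$ equal one set $H$, which is closed under inverses and products. Thus $H$ is a finite group of characters that separates the points of $G(\Omega)$. It follows that $|G(\Omega)|=|H|$.

Given $\chi\in H$, choose a fiber in direction $i$ whose fixed indices have characters with product $\chi^{-1}$. Its observed entries give at least $l$ indices of mode $i$ with character $\chi$. Hence $n_i\ge l|H|$. ∎

### B. Geometry of a Generic Core

From here through Theorem 1, we take $d=3$ and $j=0$, and assume
$$r_1\ge r_2\ge r_3,\qquad r_1\le r_2r_3,\qquad n\ge75\,r_1r_3N^{7/8}.\tag{1}$$
Let $X,Y,Z$ be the disjoint index sets of the three modes. We regard the core as a trilinear form $C$ and write
$$\mathcal U(x,y,z)=C(u_x,v_y,w_z),$$
with algebraically independent parameters. The vector of an index $t$ is also denoted by $p_t$. Let $M(w)$ be the $r_1\times r_2$ matrix of $C(\cdot,\cdot,w)$. The symbol $\propto$ means equality up to a nonzero scalar.

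By (1), the matricizations of $C$ have full row rank. Thus contracting $C$ with a nonzero vector never gives zero. Contracting it with a vector generic over $\mathbb Q(C)$ gives a matrix of full rank.

**Lemma 3.** *Let $w_1,w_2\in\mathbb C^{r_3}$ be generic over $\mathbb Q(C)$.*

*(a) If $r_1>r_2$ and $\operatorname{im}M(w_1)\subseteq\operatorname{im}M(w_1')$, then $w_1'\propto w_1$.*

*(b) Let $r_1=r_2\ge3$ and $r_3\ge2$. If $M(w_i')B=M(w_i)$ for $i=1,2$ and some matrix $B$, then $w_i'\propto w_i$.*

*(c) If the rank is not $(2,2,2)$ and $M(Dw)B=M(w)$ for all $w$, then the matrices $B$ and $D$ are scalar.*

*Proof.* See the Appendix. ∎

### C. Seed of the Sampling Pattern

The *link* of an index $t$ is the bipartite graph on the other two modes whose edges are the observed positions through $t$. Each edge defines a linear form in $p_t$. For instance, the edge $yz$ in the link of $x$ defines $C(\cdot,v_y,w_z)$.

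**Definition 2.** A set $I$ of indices *anchors* $t\notin I$ if, for generic parameters, the forms defined by the edges of the link inside $I$ span all linear forms in $p_t$.

Suppose that $\mathcal U'(x,y,z)=C'(u'_x,v'_y,w'_z)$ is a generic completion, written with algebraically independent parameters. If $I$ anchors $t$, we can solve the observed equations for $p'_t$ and obtain
$$p'_t=A_tp_t,\qquad A_t\text{ a matrix over }\mathbb Q(C,C',p_s,p'_s:s\in I).\tag{2}$$

The set $I$ anchors $t$ if it contains one of the following parts of the link.

1. *A matching with $r_1$ edges.* While the earlier forms have a common nonzero zero $p$, we can choose $p$ over the field of the earlier parameters. The contraction of $C$ with $p$ is nonzero, so it does not vanish at the next generic pair. Each edge therefore enlarges the span until it is full.
2. *For $t\in X\cup Y$: $r_3$ indices of $Z$, each with $r_1$ neighbors.* The products of the corresponding vectors span the whole tensor product of the other two modes.
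3. *For $t\in Z$: one index with $r_1$ neighbors.* The contraction of $C$ with the vector of this index has rank $r_3$.

The next lemma shows that a small set anchors all other indices in two of the modes, and almost does so in the third.

**Lemma 4.** *Assume (1) and $A_{r_3}$. There are a set $E$ of at most $12N^{7/8}$ indices and a mode $Q\in\{X,Y,Z\}$ with the following properties.*

*(i) Every index outside $E\cup Q$ is anchored by $E$.*

*(ii) If $Q\ne Z$, every index of $Q\setminus E$ is anchored by $E$ together with at most $r_3$ indices of $Z$.*

*(iii) If $Q=Z$, then for every $z\in Z\setminus E$ there are $x_z\in X$ and $y_z\in Y$ such that each of $E\cup\{x_z\}$ and $E\cup\{y_z\}$ anchors $z$.*

*Proof.* Put $\theta=N^{1/8}$, $m=\lceil\theta^3\rceil$ and $h=\theta^4$. Since $n\le N/3$, condition (1) gives $\theta\ge225r_1r_3$. Every link has minimum degree at least $r_3$.

*Classification of the indices.* Call $t$ *spread* if its link has a matching with $m$ edges. Otherwise the link has a vertex cover $V_t$ with $|V_t|<2m$. In that case, the *partners* of $t$ are the elements of $V_t$ that have degree at least $m$ in the link.

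An index of the link is *typical for $t$* if it lies outside $V_t$ and all its neighbors are partners. Fewer than $2m(m+1)<n$ indices are atypical. Both modes of the link therefore contain a typical index, so $t$ has at least $r_3$ partners in each of them.

Call an index *heavy* if it is a partner of more than $h$ indices. There are at most $2mN/h$ heavy indices. An index that is not spread is *bad* in either of two cases:

- it lies in $X\cup Y$ and has fewer than $r_3$ heavy partners in $Z$;
- it lies in $Z$ and has no heavy partner.

*At most one mode has $2mh$ or more bad indices.* Suppose that $X$ has that many. If $x$ is bad and $y$ is typical for $x$, then some observed position $(x,y,z)$ has $z$ a nonheavy partner of $x$. Fewer than $4m(m+1)$ indices $y$ are atypical for more than half of the bad $x$.

The link of any other $y$ contains at least $mh$ edges $xz$ with distinct $x$, among which each $z$ occurs at most $h$ times. Such a $y$ is spread. Thus $Y$ has fewer than $4m(m+1)<2mh$ bad indices.

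If $Z$ has at least $2mh$ bad indices, the same argument applies to both $X$ and $Y$, because no partner of a bad $z$ is heavy. This proves the claim. Let $Q$ be the exceptional mode, or any mode if there is none.

*Choice of $E$.* For each spread index, designate a matching with $m$ edges. For each other index of $X\cup Y$, designate $r_3$ partners in $Z$, all heavy if the index is not bad. For each other index of $Z$, designate one heavy partner if it is not bad, and one partner in each of $X$ and $Y$ if it is bad.

Put each index into a random set $R$ independently with probability $1/\theta$. A spread index *fails* if fewer than $r_1$ of its designated edges lie inside $R$. Any other index fails if, in its link, some designated partner has fewer than $r_1$ neighbors in $R$.

By Chebyshev's inequality, a binomial variable with mean $\mu\ge2r_1$ is less than $r_1$ with probability at most $4/\mu$. The means here are at least $\theta$ and $\theta^2$, respectively, and an index has at most $r_3+1\le\theta$ designated partners. Each index therefore fails with probability at most $4/\theta$. Hence, for some choice of $R$, the set $R$ and the failing indices together number at most $5\theta^7$.

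Let $E$ consist of $R$, the failing indices, the heavy indices, and the bad indices outside $Q$. Then
$$|E|\le5\theta^7+2mN/h+4mh\le12\theta^7 .$$
The three anchoring configurations give (i)–(iii). ∎

### D. Algebraic Independence

The primed parameters on $E$ may depend on all the unprimed parameters. The following lemma removes every resulting dependence that involves only a few indices. For $F\supseteq E$, put
$$K_F=\mathbb Q\big(C,\ C',\ (p'_t)_{t\in E},\ (p_t)_{t\in F}\big).$$

**Lemma 5.** *For any set $E$ of indices and any $k\ge1$, there is $F\supseteq E$ with*
$$|F|\le|E|+k\,(r_1^3+r_1|E|)$$
*such that the vectors $p_t$ of any $k$ or fewer indices outside $F$ are generic over $K_F$.*

*Proof.* Let $\delta(F)$ be the number of coordinates of $(p_t)_{t\notin F}$ minus their transcendence degree over $K_F$. These coordinates are independent over $\mathbb Q(C,(p_t)_{t\in E})$, so $\delta(E)\le r_1^3+r_1|E|$.

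Start with $F=E$. If some set of at most $k$ indices outside $F$ is not generic over $K_F$, add it to $F$. By additivity of transcendence degree, this lowers $\delta$ by at least one. Since $\delta\ge0$, there are at most $\delta(E)$ steps. ∎

We now use two indices outside $F$ to turn equalities of single entries into equalities of linear forms.

**Lemma 6.** *Assume (1) and $A_{r_3}$. Every generic completion can be written with the core of $\mathcal U$ as*
$$\mathcal U'(x,y,z)=C(u'_x,v'_y,w'_z),$$
*where the contraction of $C$ with each primed vector has full rank. This can be done so that there is a bipartite graph $\Gamma$ between $Z$ and $X\cup Y$ with the following properties.*

*(i) Each index of $X\cup Y$ has at least $r_3$ neighbors. Each index of $Z$ has at least $r_3$ neighbors in each of $X$ and $Y$.*

*(ii) The edges $yz$ and $xz$ of $\Gamma$ satisfy, respectively,*
$$C(\cdot,v'_y,w'_z)=C(\cdot,v_y,w_z),\qquad C(u'_x,\cdot,w'_z)=C(u_x,\cdot,w_z).\tag{3}$$

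*Proof.* Start with a decomposition of $\mathcal U'$ that has core $C'$ and algebraically independent parameters. Take $E$ and $Q$ from Lemma 4, and apply Lemma 5 with $k=r_3+3\le4r_3$. Since $r_1^3+r_1|E|\le13r_1N^{7/8}$, we get $|F|\le64r_1r_3N^{7/8}$.

By (1), more than $N$ pairs in $X\times Y$ avoid $F$. Choose such a pair $(x^*,y^*)$. If $Q=Z$, choose it different from every $(x_z,y_z)$.

Every $t\notin E$ is now anchored by $E\cup I_t$ for a set $I_t$ of at most $r_3$ indices that avoids $Q\cup\{x^*,y^*\}$. We take $I_t=\emptyset$ unless $t\in Q\setminus E$. By (2), $p'_s$ is defined over $K_F(p_s)$ for every $s\notin Q$. Applying (2) again, we obtain
$$p'_t=A_tp_t\quad(t\notin E),\qquad A_t\text{ a matrix over }K_F(p_s:s\in I_t).$$

Consider an observed position through $x^*$ or $y^*$. Let $I$ consist of its three indices $t$ together with their sets $I_t$. Then $|I|\le k$. The vectors of the starred indices in this position are therefore generic over
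$$L=K_F\big(p_s:s\in I\setminus\{x^*,y^*\}\big).$$
The matrices $A_t$ of these starred indices are defined over $L$. So are $p_t$ and $p'_t$ for the unstarred indices of the position. By Note 1, the observed equation is an identity in the starred vectors. For all $u$ and $v$, we obtain
$$\begin{aligned}
C'(A_{x^*}u,v'_y,w'_z)&=C(u,v_y,w_z)&&\text{if }(x^*,y,z)\in\Omega,\\
C'(u'_x,A_{y^*}v,w'_z)&=C(u_x,v,w_z)&&\text{if }(x,y^*,z)\in\Omega,\\
C'(A_{x^*}u,A_{y^*}v,w'_z)&=C(u,v,w_z)&&\text{if }(x^*,y^*,z)\in\Omega.
\end{aligned}$$

The last identity holds for $r_3$ indices $z$, whose vectors form a basis. Define $D$ by $Dw_z=w'_z$ on this basis. Then
$$C'(A_{x^*}u,A_{y^*}v,Dw)=C(u,v,w).$$
No nonzero vector contracts $C$ to zero, so the three matrices are invertible. Multiplying the primed vectors by their inverses replaces $C'$ by $C$ and preserves the ranks of the contractions.

Let $\Gamma$ be the union of the links of $x^*$ and $y^*$. The first two identities become (3), and (i) follows from $A_{r_3}$. ∎

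### E. Finite Completability

A generic $2\times2\times2$ core becomes diagonal after a change of bases that is algebraic over $\mathbb Q(C)$. For rank $(2,2,2)$, we fix the resulting decomposition $\mathcal U=\mathcal U^1+\mathcal U^2$ into two complex rank-one tensors.

**Theorem 1.** *Assume (1) and $A_{r_3}$, and let $\mathcal U$ be generic.*

*(a) If the rank is not $(2,2,2)$, the completions are exactly the tensors $\mathcal S\circ\mathcal U$ with $\mathcal S\in G(\Omega)$.*

*(b) If the rank is $(2,2,2)$, they are exactly the tensors $\mathcal S^1\circ\mathcal U^1+\mathcal S^2\circ\mathcal U^2$ with $\mathcal S^1,\mathcal S^2\in G(\Omega)$.*

*Proof.* The listed tensors are completions, and by Lemma 2 there are finitely many of them. By Lemma 1, it suffices to show that every generic completion $\mathcal U'$ is listed. Write $\mathcal U'$ as in Lemma 6.

For (a), it is enough to prove $p'_t\propto p_t$ for every $t$. Then $\mathcal U'=\mathcal S\circ\mathcal U$ with $\mathcal S$ of rank one, and $\mathcal S=1$ on $\Omega$ because $\mathcal U$ has no zero entry. We write $[p]$ for the projective point of a vector $p$. Adjoining $[p]$ to a field means adjoining the ratios of its coordinates.

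**Case 1: $r_3=1$.** Here $r_1=r_2$, and $w'_z\propto w_z$ holds trivially. Since $M(w_z)$ is invertible, (3) gives the claim on $X$ and $Y$.

**Case 2: $r_1>r_2$.** By (1), $r_3\ge2$. Fix $z$. The field $K=\mathbb Q(C,w_z,[w'_z])$ has transcendence degree at most $r_3-1$ over $\mathbb Q(C,w_z)$. Since $z$ has at least $r_3$ neighbors in $Y$, Note 2 gives a neighbor $y$ with $v_y$ generic over $K$.

The subspace $\{v:M(w_z)v\in\operatorname{im}M(w'_z)\}$ is defined over $K$ and contains $v_y$ by (3). It is therefore the whole space. Lemma 3(a) gives $w'_z=c_zw_z$ for a nonzero scalar $c_z$. As $M(w_z)$ is injective, (3) then gives $v'_y=b_yv_y$ for every $y$, with $b_yc_z=1$ on each edge $yz$.

Each $y$ has at least two neighbors, so every value of $c$ occurs at least twice. All the $b_y$ and $c_z$ therefore generate a field of transcendence degree at most $|Z|/2$.

Now fix $x$, with neighbors $z_1,\dots,z_{r_3}$, and define $D$ by $Dw_{z_i}=w_{z_i}/c_{z_i}$. By (3),
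$$C(u'_x,\cdot,w)=C(u_x,\cdot,Dw)\quad\text{for all }w.\tag{4}$$
Let $L$ be generated by $C$, the unprimed vectors of $X\cup Y\cup\{z_1,\dots,z_{r_3}\}$, and all the $b_y$ and $c_z$. Since $|Z|-r_3>|Z|/2$, some $w_z$ is generic over $L$.

Choose $y$ with $(x,y,z)\in\Omega$, and put $f=C(u_x,v_y,\cdot)$. The observed equation reads $b_yc_zf(Dw_z)=f(w_z)$. By Note 1, $b_yc_zf(Dw)=f(w)$ for all $w$. Since $f(w_{z_i})\neq0$, every $c_{z_i}$ equals $b_yc_z$. Thus $D$ is scalar, and (4) gives $u'_x\propto u_x$.

**Case 3: $r_1=r_2\ge3$ and $r_3\ge2$.** Along an edge $st$ of $\Gamma$, equation (3) is an injective linear system for either primed vector. Hence $[p'_t]$ is uniquely determined by $[p'_s]$, and it is defined over $\mathbb Q(C,p_s,p_t,[p'_s])$. In particular, it suffices to prove $p'_t\propto p_t$ at one index in each component of $\Gamma$.

Explore a component from some $z_0\in Z$. Repeatedly select an index of $X\cup Y$ that has both a reached and an unreached neighbor, and declare all its neighbors reached. Eventually every index of $Z$ in the component is reached. An index reached at the last step is adjacent to only one selected index. It therefore has at least $2r_3-1\ge r_3$ unselected neighbors.

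Let $K$ be generated by $C$, all $w_z$, the unprimed vectors of the selected indices, and $[w'_{z_0}]$. Every $[w'_z]$ of the component is defined over $K$. The point $[w'_{z_0}]$ contributes transcendence degree at most $r_3-1$. By Note 2, some unselected index of the component has its vector generic over $K$. By the symmetry of the first two modes, we may assume that it is $y\in Y$.

Let $z_1,z_2$ be two neighbors of $y$, and let $\hat w_i\propto w'_{z_i}$ have coordinates in $K$. The matrices $B_i=M(\hat w_i)^{-1}M(w_{z_i})$ are defined over $K$, and (3) gives $B_1v_y\propto B_2v_y$. Since $v_y$ is generic, every nonzero vector is an eigenvector of $B_1^{-1}B_2$. After rescaling $\hat w_2$, we have $B_1=B_2$. Lemma 3(b) gives $w'_{z_1}\propto w_{z_1}$, as required.

**Case 4: rank $(2,2,2)$.** Choose bases in which $C(u,v,w)=u^1v^1w^1+u^2v^2w^2$. The coordinates of the unprimed vectors remain algebraically independent.

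By (3), each component of $\Gamma$ has a value $g\in(\mathbb C^*)^2$ such that, coordinatewise,
$$u'_x=g\,u_x,\qquad v'_y=g\,v_y,\qquad w'_z=g^{-1}w_z$$
on that component. Write $g_t$ for the value at $t$. Each value occurs at two or more indices of $X$, and at two or more indices of $Y$.

At an observed position $(x,y,z)$, put $\sigma=g_xg_yg_z^{-1}$. The observed equation is
$$(\sigma^1-1)\,\mathcal U^1(x,y,z)+(\sigma^2-1)\,\mathcal U^2(x,y,z)=0 .$$
Let $L$ be the field generated by all the values, and put $\rho_t=p^1_t/p^2_t$. The $\rho_t$ are algebraically independent, and
$$\sigma\ne(1,1)\quad\Longrightarrow\quad\rho_x\rho_y\rho_z\in L.\tag{5}$$

Let $q$ be the number of distinct values of infinite order. Then $L$ has transcendence degree at most $2q$. Suppose that $q>0$. The group generated by the values has a homomorphism $\varphi$ to $\mathbb R$ whose kernel is its torsion subgroup. We may assume that $\max_t\varphi(g_t)>0$. Choose distinct $x_+,x_+'\in X$ attaining the maximum, and $x_-\in X$ attaining the minimum.

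For each $y$ with $\varphi(g_y)>0$, take an observed position $(x_+,y,z)$. For each $y$ with $\varphi(g_y)<0$, take one of the form $(x_-,y,z)$. Finally, take one position $(x'_+,y,z)$ with $\varphi(g_y)>0$.

These are at least $2q+1$ positions, and $\varphi(\sigma)\ne0$ at each of them. Each contains an index absent from the earlier ones, so their monomials $\rho_x\rho_y\rho_z$ are algebraically independent. By (5) they all lie in $L$, a contradiction.

Hence $q=0$, and $L$ is algebraic over $\mathbb Q$. Now (5) forces $\sigma=(1,1)$ throughout $\Omega$. This is (b). ∎

We return to arbitrary $d\ge3$ and $0\le j\le d-2$.

**Theorem 2.** *Let Assumption $B$ hold, and let $\mathcal U\in\mathcal V$ be generic. Every pattern satisfying $A_l$ gives finitely many completions if and only if*
$$l\ge r_{\min}.$$
*Moreover, if $A_{r_{\min}}$ holds, then the completions are exactly the tensors $\mathcal S\circ\mathcal U$ with $\mathcal S\in G(\Omega)$, except possibly when $j=0$ and all $r_i=2$.*

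*Proof.* Necessity is Example 1. Assume $A_{r_{\min}}$.

Call a triple of modes *admissible* if it contains at least two given modes, one of which has rank $r_{\min}$. Fixing the indices in the other modes gives a third-order subtensor. The projection of $\mathcal V$ to this subtensor is the entire variety defined by the rank bounds of the triple, as one sees by padding with zeros. So the subtensor of $\mathcal U$ is generic in that variety.

The variety does not change if we lower the largest bound to the product of the other two whenever it exceeds that product. Here a missing bound counts as infinite. The resulting ranks, suitably ordered, satisfy (1) by Assumption $B$. By Theorem 1, the subtensor has finitely many completions. The subtensors along one admissible triple partition $\mathcal U$, which proves finiteness.

For the last claim, exclude the case in which $j=0$ and all $r_i=2$. The ranks of a triple become $(2,2,2)$ only if all three modes are given and have rank $2$. Every pair of distinct modes $i,k$ with $i>j$ lies in an admissible triple that is not of this type:

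- If neither $i$ nor $k$ is a given mode of rank $r_{\min}$, add such a mode.
- Otherwise, if $k\le j$, add another given mode.
- Otherwise add any mode, choosing one that is not a given mode of rank $2$ if $r_i=r_k=2$.

Let $\mathcal S$ be the entrywise quotient of a completion by $\mathcal U$. By Theorem 1(a), $\mathcal S$ has no zero entry, and its matrix slices along the modes $i,k$ have rank one. For $i>j$, changing $x_i$ thus multiplies $\mathcal S(\vec x)$ by a factor that does not depend on the other indices. So $\mathcal S$ is a twist. ∎

**Remark 1.** The proof of finiteness uses only the fibers along one admissible triple. Two directions do not suffice. For $d=3$, observe $(x,y,z)$ when $y+z$ is even. Scaling the even $y$ by $\lambda$ and the even $z$ by $1/\lambda$ then gives infinitely many completions.

**Remark 2.** Our notion of genericity refers to the given components. In [1], the components that are not given may also be small. If at least three components are given, the finiteness statement also holds in that model, because the subtensors along three given modes remain generic.

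## IV. Deterministic Conditions for Unique Completability

We first show that Example 2 is extremal. We then count the completions of an individual pattern.

**Theorem 3.** *Let Assumption $B$ hold, and let $\mathcal U\in\mathcal V$ be generic. Every pattern satisfying $A_l$ gives exactly one completion if and only if*
$$l\ge\lfloor n/2\rfloor+1.$$
*For real $\mathcal U$, the threshold is the same if only real completions are counted.*

*Proof.* Necessity is Example 2. Let $l>n/2$, so that $l\ge r_{\max}$. Choose a triple of modes that contains a mode of dimension $n$ and at least two given modes. As in the proof of Theorem 2, Theorem 1 applies to every subtensor along this triple. By Lemma 2, its twist group has order at most $n/l<2$. Each subtensor therefore has exactly one completion. ∎

**Corollary 1.** *Assume $A_{r_{\min}}$ and $B$. Let $j\le1$, and exclude the case in which $j=0$ and all $r_i=2$. Let $\mathbf J$ be the $|\Omega|\times N$ incidence matrix between observed positions and indices, and let $\mathcal U$ be real and generic.*

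*(i) The number of complex completions is the product of the nonzero invariant factors of $\mathbf J$. It is at most $n/r_{\min}$.*

*(ii) The number of real completions is $2^{\,N-d+1-\operatorname{rank}_{\mathbb F_2}\mathbf J}$.*

*Proof.* By Theorem 2, we must count twists. They are the solutions in $(\mathbb C^*)^N$ of the monomial equations given by $\mathbf J$, modulo the $(d-1)$-dimensional torus of trivial rescalings. This quotient is finite, so it is the component group of the solution set. The Smith normal form and Lemma 2 give (i).

A real twist has finite order, so it is a product of sign vectors. These correspond to the kernel of $\mathbf J$ over $\mathbb F_2$, and each twist arises $2^{d-1}$ times. ∎

These are the counts familiar from rank-one completion [9]–[11]. Corollary 1 shows that they remain exact in higher rank. In particular, unique completability of these patterns is decided by integer linear algebra.

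**Example 3.** Rank $(2,2,2)$ is a true exception. Observe $(x,y,z)$ when $3\mid x+y+z$, so that $G(\Omega)\cong\mathbb Z/3$. Theorem 1(b) gives nine completions. They are distinct because each entry of $\mathcal U^1/\mathcal U^2$ is transcendental.

For real $\mathcal U$, the two terms are either real or complex conjugate, and both cases have positive measure. There is one real completion in the first case and there are three in the second.

## V. Completability from One Entry per Fiber

Example 1 concentrates the observations on fully observed fibers. At the opposite extreme is a *Latin square*, a pattern in $\{1,\dots,n\}^3$ with exactly one position in each fiber. Every column of every matricization then contains a single observed entry.

**Theorem 4.** *Assume (1), let the rank differ from $(2,2,2)$, and let $\Omega$ be any Latin square. The completions of a generic $\mathcal U$ are exactly the tensors $\mathcal S\circ\mathcal U$ with $\mathcal S\in G(\Omega)$. There are at most $n$ of them.*

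*Proof.* By Lemmas 1 and 2, it suffices to consider a generic completion. Every link is a perfect matching, so every index is spread. The random choice in the proof of Lemma 4 gives a set $E$ with $|E|\le5N^{7/8}$ that anchors all other indices. Lemma 5 with $k=3$ gives $|F|\le23r_1N^{7/8}<n/3$.

Put $K=K_F$. By (2), every $p'_t$ is defined over $K(p_t)$. For $t\notin E$ we have $p'_t=A_tp_t$ with $A_t$ over $K$. At each observed position $(x,y,z)$ that avoids $F$, Note 1 gives
$$C'(A_xu,A_yv,A_zw)=C(u,v,w)\quad\text{for all }u,v,w.$$

Fix $x_0\notin F$. More than $2n/3$ observed positions through $x_0$ avoid $F$. Use one of them to change the primed bases over $K$, so that $C'=C$ and $A_{x_0}$ is the identity. Lemma 3(c) shows that $A_y$ and $A_z$ are scalar at all these positions. We obtain sets $Y_0\subseteq Y\setminus F$ and $Z_0\subseteq Z\setminus F$, each larger than $2n/3$, on which $v'_y=b_yv_y$ and $w'_z=c_zw_z$ with $b_y,c_z\in K$.

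Every $x$ lies in an observed position with $y\in Y_0$ and $z\in Z_0$. There $(v_y,w_z)$ is generic over $K(u_x)$, so
$$b_yc_z\,C(u'_x,\cdot,\cdot)=C(u_x,\cdot,\cdot).$$
Thus $u'_x=a_xu_x$ with $a_x\in K$.

Every $y$ lies in an observed position with $x\notin F$ and $z\in Z_0$, and the same argument gives $v'_y\propto v_y$. Likewise $w'_z\propto w_z$ for every $z$. ∎

**Example 4.** Index the three modes by a finite group whose order satisfies (1), and observe the positions $(x,y,xy)$. The twists are $\chi(x)\chi(y)\chi(z)^{-1}$, where $\chi$ is a one-dimensional character of the group. For the ranks in Theorem 4, the complex completion is therefore unique exactly when the group is perfect. For real $\mathcal U$, the real completion is unique exactly when the group has no subgroup of index two.

## VI. Conclusions

We have determined what a lower bound on the number of entries per fiber guarantees for an arbitrary sampling pattern. With at least two given rank components, finite completability requires exactly $r_{\min}$ entries per fiber, while unique completability requires $\lfloor n/2\rfloor+1$. Apart from rank $(2,\dots,2)$, the gap is caused entirely by rescalings with roots of unity. The proofs require Assumption $B$. We do not know whether the same thresholds hold for small or very unbalanced tensors.

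## Appendix: Proof of Lemma 3

(a) Since $M(w_1)$ has rank $r_2$, the two images equal one subspace $W$ of dimension $r_2$. Suppose that $w_1$ and $w_1'$ span a plane $\Pi$. Then $\operatorname{im}M(w)\subseteq W$ for every $w\in\Pi$.

Consider all tuples $(C,w_1,\Pi,W)$ with $w_1\in\Pi$ and with this property. The choices of $\Pi$, $w_1$ and $W$ have dimensions $2(r_3-2)$, $2$ and $r_2(r_1-r_2)$. They impose $2r_2(r_1-r_2)$ independent linear conditions on $C$. The total dimension is
$$r_1r_2r_3+2r_3-2-r_2(r_1-r_2)\le r_1r_2r_3+r_3-2 .$$
The pairs $(C,w_1)$ that occur therefore lie in a proper subvariety defined over $\mathbb Q$. This contradicts genericity.

(b) The matrix $B$ is invertible because $M(w_1)$ is. Let $\Pi$ be the span of $w_1,w_2$, and define a linear map $D$ on $\Pi$ by $Dw_i=w'_i$. Then $M(Dw)B=M(w)$ on $\Pi$.

The generic pencil $M(\Pi)$ is singular on $r_1\ge3$ distinct lines. Let $\omega$ span one of them, and let $u\ne0$ satisfy $u^{\mathsf T}M(\omega)=0$. We claim that the kernel of $w\mapsto u^{\mathsf T}M(w)$ is exactly this line.

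Extend $w_1,w_2$ to a generic basis $w_1,\dots,w_{r_3}$. The matrices $M(w_i)$ then have algebraically independent entries. We may scale $u$ to be algebraic over the entries of $M(w_1)$ and $M(w_2)$. The row $u^{\mathsf T}M(w_1)$ is nonzero, and the rows $u^{\mathsf T}M(w_i)$ with $i\ge3$ are generic over these entries. These $r_3-1\le r_2$ rows are therefore independent, which proves the claim.

Since $B$ is invertible, $u^{\mathsf T}M(D\omega)=0$. Hence $D\omega$ is a multiple of $\omega$. So $D$ preserves three distinct lines of $\Pi$ and acts on $\Pi$ as a scalar.

(c) Take $w_1,w_2$ generic over $\mathbb Q(C,D)$. Then $Dw_1\propto w_1$, by (a), by (b), or trivially if $r_3=1$. Hence $D$ is scalar. Since $M(w_1)$ is injective, $B$ is scalar as well. ∎

## References

[1] M. Ashraphijuo, V. Aggarwal, and X. Wang, "Deterministic and probabilistic conditions for finite completability of low-Tucker-rank tensor," arXiv:1612.01597.

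[2] D. Pimentel-Alarcón, N. Boston, and R. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," *IEEE J. Sel. Topics Signal Process.*, vol. 10, no. 4, pp. 623–636, 2016.

[3] H. Hamaguchi and S. Tanigawa, "Sample complexity of low-rank tensor recovery from uniformly random entries," arXiv:2408.03504.

[4] A. Zhang, "Cross: Efficient low-rank tensor completion," *Ann. Statist.*, vol. 47, no. 2, 2019.

[5] K. D. Harris and Y. Zhu, "Deterministic tensor completion with hypergraph expanders," *SIAM J. Math. Data Sci.*, vol. 3, no. 4, 2021.

[6] J. Cruickshank, F. Mohammadi, A. Nixon, and S. Tanigawa, "Identifiability of points and rigidity of hypergraphs under algebraic constraints," arXiv:2305.18990.

[7] B. Jackson, T. Jordán, and S. Tanigawa, "Unique low rank completability of partially filled matrices," *J. Combin. Theory Ser. B*, vol. 121, 2016.

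[8] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi, "Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs," arXiv:2511.00298.

[9] T. Kahle, K. Kubjas, M. Kummer, and Z. Rosen, "The geometry of rank-one tensor completion," arXiv:1605.01678.

[10] M. Singh, A. Shapiro, and R. Zhang, "Rank one tensor completion problem," arXiv:2009.10533.

[11] D. Cifuentes and Z. Li, "Solving exact and noisy rank-one tensor completion with semidefinite programming," arXiv:2511.06062.
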